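# CHANGING THE ROOT OF A SHORTEST PATH TREE IN SUBQUADRATIC TIME AFTER PREPROCESSING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The dual simplex algorithm of Florian, Nguyen and Pallottino moves the root of a shortest path tree to a new origin in at most $n-1$ pivots and $O(n^2)$ time. We show that the pivots can be found in $o(n^2)$ time once the network has been preprocessed. The network is fixed, directed, strongly connected and free of negative cycles, and one optimal tree is given.

For real lengths, preprocessing takes $n^{2+o(1)}$ time and each root change takes $n^2/2^{\Omega(\sqrt{\log n})}$ time. For polynomially bounded integer lengths, preprocessing for $O(n^{2.53})$ time brings each root change down to $O(n^{2-\delta})$, for a small constant $\delta>0$. The preprocessing is randomized. The answers are always correct, and with high probability the time bounds hold for all origins at once, so the origins need not be known in advance. The gain is asymptotic and concerns dense networks.

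## INTRODUCTION

Traffic assignment and other multicommodity flow computations ask for shortest path trees from many origins of one network. Florian, Nguyen and Pallottino [12], building on an observation of Gallo, obtain each tree from the preceding one by the dual simplex method. On $n$ nodes a root change takes at most $n-1$ pivots and $O(n^2)$ time (their Propositions 4 and 5).

Much has since been gained on sparse networks. With $|A|$ arcs of nonnegative length, one tree costs $O(|A|+n\log n)$ [13], and less when $|A|$ is close to $n$ [10]. Orlin and Végh [19] obtain $O(|A|)$ per origin for integer lengths after preprocessing. Kawarabayashi, Kohara and Masuda [15] obtain all $n$ trees in $O(n|A|)$ time for real lengths. On a dense network, each of these bounds is still at least of order $n^2$ per origin. The same holds for the structure of Yuster and Zwick [22] for small integer lengths, which returns one distance in $O(n)$ time.

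Alman and Vassilevska Williams [3] recently solved the all-pairs problem in truly subcubic time. The best bound we know for real lengths is $O(n^{2.9929729})$ [11], and the exponent reported there for integers also exceeds $2.99$. Root changes can therefore be made cheap by tabulating every tree, at nearly cubic cost. Faster methods exist for reachability and for certain unweighted networks when a set of origins is given in advance [16,20]. For general lengths, we know of no earlier way to obtain $o(n^2)$ time for an arbitrary next origin without nearly cubic preprocessing. We prove the last two lines of Table 1.

| Method | Lengths | Preprocessing | One root change |
|---|---|---|---|
| Dual simplex [12] | real | none | $O(n^2)$ |
| All pairs [11] | real | $O(n^{2.993})$ | $O(n\log n)$ |
| Proposition 8 | real | $n^2\,2^{O(\sqrt{\log n})}$ | $n^2/2^{\Omega(\sqrt{\log n})}$ |
| Proposition 9 | integers of size $n^{O(1)}$ | $O(n^{2.53})$ | $O(n^{2-\delta})$ |

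*Table 1. One optimal tree is given. The new bounds hold with high probability, for all origins at once.*

Our starting point is that [12] reuses one dual solution, whereas many could be kept. Each dual solution bounds every arc length from below. We show that a small collection of them, together with the distances to a few sampled nodes, determines a short list of candidate arcs for any origin *before any label has been set*. The list contains the whole new tree, except for arcs at a few nodes that can be recognized as the labels are set. What remains is to write the list down without looking at every arc.

Several ingredients are borrowed. The lower bounds are the landmark bounds of Goldberg and Harrelson [14], and the sampling arguments are in the style of Clarkson [8]. The closest precedent for Proposition 8 is the amortized Boolean matrix-vector algorithm of Larsen and Williams [17], which stores earlier answers and lists the pairs they leave undecided. Our first listing procedure is the counting method of Chan and Williams [7], which follows [1]. The second uses the geometric idea of Alon, Moitra and Sudakov [5], which goes back to Behrend [6]. We claim no priority for these listing devices, nor for the subcubic all-pairs bound that Proposition 9 implies. The contribution is the candidate list and the resulting bounds for a single root change.

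We first recall the dual simplex method and reduce a root change to finding any optimal tree. We then construct the candidate list and prove its properties. The two listing procedures follow, and the running times are collected last.

## THE ROOT CHANGE PROBLEM AND THE DUAL SIMPLEX METHOD

Let $G=(N,A)$ be a strongly connected directed graph on $n$ nodes, with lengths $c_{ij}$ and no negative cycle. Write $d(i,j)$ for the distance from $i$ to $j$. We use a random access machine with words of $O(\log n)$ bits. Real numbers are only added, subtracted and compared. The notation $\tilde O$ hides powers of $\log n$, "with high probability" means with probability $1-O(1/n)$, and $n$ is assumed large.

An optimal tree $T$ rooted at $r$ has dual variables $\pi_j=d(r,j)$, which satisfy

$$c_{ij}+\pi_i-\pi_j\ge 0,\qquad (i,j)\in A. \tag{1}$$

For a new origin $s$, put $\ell_j=d(s,j)+\pi_s-\pi_j$. The algorithm of [12] maintains a set $N(s)$ of nodes whose labels $\ell_j$ are known. At first $z=s$, and $N(s)$ consists of $s$ and its descendants in $T$. A pivot removes the arc of $T$ entering $z$ and brings in an arc attaining

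$$\min\{\ell_i+c_{ij}+\pi_i-\pi_j:\ i\in N(s),\ j\notin N(s)\}. \tag{2}$$

The head of this arc becomes $z$, and it joins $N(s)$ together with its descendants in $T$. The basis is optimal when $N(s)=N$. By a *root change* we mean producing such a sequence of pivots, the final tree and its distances.

Without preprocessing, the bound $O(n^2)$ cannot be improved. Let $r$ have arcs of length 0 to all nodes, and let $s$ have arcs of length 1 to a set $U$. Give length 2 to all arcs from $U$ to a disjoint set $V$, and make the other arcs long. Shortening any one of the $|U||V|$ middle arcs to 1 changes the answer but leaves $T$ and $\pi$ as they were.

The pivots are easy to recover once the answer is known.

**Proposition 1:** Given any optimal tree $T'$ rooted at $s$, the root change can be completed in $O(n\log n)$ time, with at most $n-1$ pivots.

**Demonstration:** Compute the $\ell_j$ along $T'$ and sort the nodes by label, breaking ties by depth in $T'$. By (1), every node comes after its predecessor in $T'$.

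At each pivot, let $z$ be the first node outside $N(s)$. Its predecessor $i$ in $T'$ belongs to $N(s)$, and $(i,z)$ has value $\ell_z$ in (2). Any competing arc with head $j$ has value at least $\ell_j\ge\ell_z$. Hence $(i,z)$ may enter. The set $N(s)$ is closed under taking descendants in $T$, so all its updates take $O(n)$ time in total. Each pivot enlarges it. ∎

It is thus enough to find some optimal tree. For this purpose we modify the lengths once, at the start of the preprocessing.

First replace them by the reduced costs (1) of the given tree, which are nonnegative. Next add every missing arc, with a length exceeding the sum of the existing lengths. Finally draw independent uniform integers $\rho_{ij}\in\{1,\dots,n^7\}$ and replace $c_{ij}$ by the pair $(c_{ij},\rho_{ij})$. Pairs are added componentwise and compared lexicographically. For integer lengths we use the integer $n^8c_{ij}+\rho_{ij}$ instead.

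An optimal tree for the new lengths is optimal for the original ones. From now on $c$ and $d$ refer to the new lengths, which are positive on all arcs.

The isolation lemma [18] states that, when $a$ elements receive independent uniform weights in $\{1,\dots,R\}$, any nonempty family of subsets has a unique lightest member with probability at least $1-a/R$. Apply it to the shortest simple paths between each pair of nodes. With probability at least $1-n^{-3}$, all shortest paths become unique. Uniqueness will be used only for the running time.

## FINDING THE NEW TREE FROM A SHORT LIST OF ARCS

For a nonempty set $L$ of nodes, called *landmarks*, define

$$\hat c_{uv}=\max_{i\in L}\,\{d(i,v)-d(i,u)\},\qquad u,v\in N. \tag{3}$$

Dual feasibility gives $\hat c_{uv}\le c_{uv}$ on every arc. Let $F$ be the set of arcs on which equality holds. If shortest paths are unique, $F$ is the union of the trees of the landmarks, so

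$$|F|\le n|L|. \tag{4}$$

We say that an origin $s$ *exceeds* the pair $(u,v)\in N\times N$ if $d(s,v)-d(s,u)>\hat c_{uv}$. Random landmarks leave the average origin with few exceeded pairs. By testing the origins on sampled pairs, we can obtain this for every origin.

**Proposition 2:** Let $1\le K\le n$ be an integer. In $\tilde O(Kn^2)$ time one can compute a set $L$ of $O(K\log n)$ landmarks, the distances from them, $\hat c$ and $F$, such that with high probability no origin exceeds more than $4n^2/K$ pairs.

**Demonstration:** Start with $S=N$ and $L=\emptyset$, and put $M=\lceil10K\ln n\rceil$. Perform the following round $\lceil4\log_2n\rceil$ times, stopping if $S$ becomes empty.

(a) Draw $K$ nodes independently and uniformly from $S$. Add them to $L$, compute the distances from them and update $\hat c$.

(b) Draw $M$ pairs independently and uniformly from $N\times N$. Compute the distances from all nodes to the nodes of these pairs, by at most $2M$ searches in the reversed network.

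(c) Delete from $S$ every origin that exceeds at most $2M/K$ of the sampled pairs.

Each search takes $O(n^2)$ time by Dijkstra's method, so a round takes $O((K+M)n^2)$.

Fix $S$ at the beginning of a round and let $s$ be an independent uniform member of it. For a fixed pair $(u,v)$, the values of $d(\cdot,v)-d(\cdot,u)$ at $s$ and at the $K$ new landmarks are independent and identically distributed. The value at $s$ is strictly the largest with probability at most $1/(K+1)$. So $s$ exceeds at most $M/K$ sampled pairs on average, and by Markov's inequality it survives (c) with probability at most $1/2$. The expected final size of $S$ is therefore at most $n^{-3}$.

Now suppose that after (a) an origin exceeds more than $4n^2/K$ pairs. Its count in (c) is binomial with mean above $4M/K$. By Chernoff's bound, it is deleted in that round with probability at most $e^{-M/(2K)}\le n^{-5}$.

Hence, with high probability, every origin is deleted, and each exceeds at most $4n^2/K$ pairs when this happens. Adding landmarks cannot increase that number. ∎

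Next draw two lists $W$ and $W'$, of $p$ and $q$ nodes respectively, all independently and uniformly. By $p$ searches in the reversed network, compute $d(s,w)$ for all $s\in N$ and $w\in W$. For an origin $s$, define

$$\theta_v=\min_{w\in W}\{d(s,w)+\hat c_{wv}\},\qquad 
\lambda_u=\max_{w'\in W'}\{\theta_{w'}-\hat c_{uw'}\}. \tag{5}$$

These numbers take $O(n(p+q))$ time per origin. We treat $\theta$ as an upper estimate and $\lambda$ as a lower estimate of the distances from $s$, although either may fail. A node $v$ is *late* if $d(s,v)>\theta_v$, and a node $u$ is *early* if $d(s,u)<\lambda_u$. The candidate list is

$$H_s=\{(u,v)\in N\times N:\ \lambda_u+\hat c_{uv}<\theta_v\}. \tag{6}$$

**Proposition 3:** Suppose that $s$ exceeds at most $4n^2/K$ pairs. In expectation over $W$ and $W'$, there are at most $4np/K$ late nodes, at most $nq/p$ early nodes, and at most $n^2/q$ pairs in $H_s$.

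**Demonstration:** If $v$ is late, then $s$ exceeds $(w,v)$ for some $w\in W$. A uniform $w$ has on average at most $4n/K$ such nodes $v$. This gives the first bound.

If $u$ is early, then for some $w'\in W'$,

$$d(s,u)+\hat c_{uw'}<\min_{w\in W}\{d(s,w)+\hat c_{ww'}\}.$$

Fix $w'$ and take $u$ uniform. The inequality says that a specified one of $p+1$ independent, identically distributed values is strictly the smallest. This has probability at most $1/(p+1)$. Multiplying by $n$ and summing over $W'$ gives the second bound.

Finally fix $W$ and $u$, and take $v$ uniform. The pair $(u,v)$ is in $H_s$ exactly when $\theta_v-\hat c_{uv}$ is strictly greater than its $q$ independent copies in (5). This has probability at most $1/(q+1)$. ∎

**Corollary 1:** For any choice of $L$, $W$ and $W'$, let $(u,v)$ be an arc of a shortest path from $s$. Then $u$ is early, or $v$ is late, or $(u,v)\in H_s\cup F$. Under the hypothesis of Proposition 3, these conditions leave at most $|F|+n^2(1/q+q/p+4p/K)$ arcs in expectation.

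**Demonstration:** If $u$ is not early, $v$ is not late and $(u,v)\notin F$, then

$$\lambda_u+\hat c_{uv}<d(s,u)+c_{uv}=d(s,v)\le\theta_v,$$

so $(u,v)\in H_s$. Each early or late node accounts for at most $n$ further arcs. ∎

The early and late nodes are not known beforehand. An early node reveals itself when its label is set. A late node $v$ reveals itself when the search passes $\theta_v$ without having set $v$.

In the following algorithm, to *relax* an arc $(u,v)$ is to replace $D_v$ by $D_u+c_{uv}$ if this is smaller, recording $u$ as the predecessor of $v$.

(0) Put $D_s=0$ and $D_v=\infty$ for $v\ne s$. All nodes are unset and closed.

(1) If all nodes are set, stop. Otherwise let $u$ be an unset node of least label.

(2) If some unset closed node $v$ has $\theta_v<D_u$, take such a node with least $\theta_v$. Declare it open, relax all arcs from set nodes to it, and return to (1).

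(3) Set $u$. If $D_u<\lambda_u$, relax all arcs leaving $u$. Otherwise relax those that belong to $H_s\cup F$ or lead to an open node. Return to (1).

**Proposition 4:** Whatever the random choices, this algorithm finds an optimal tree rooted at $s$. Given $\theta$, $\lambda$ and $H_s$, it takes $O(|H_s|+|F|+n\nu+n\log n)$ time, where $\nu$ is the number of early or late nodes.

**Demonstration:** Labels never fall below distances. We show by induction that set nodes have exact labels and that only late nodes are opened.

At step (1), let $j$ be an unset node nearest to $s$, and put $y=d(s,j)$. We claim that either $D_u=y$, or $j$ is late and closed. This is clear if $j=s$. Otherwise the predecessor $i$ of $j$ on a shortest path is set, because lengths are positive. If $j$ is open, then $(i,j)$ has been relaxed in step (2) or (3). If $j$ is not late, Corollary 1 shows that $(i,j)$ was relaxed when $i$ was set. In both cases $D_j=y$, and so $D_u=y$.

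Suppose that $D_u=y$. A node $v$ opened in step (2) satisfies $\theta_v<y\le d(s,v)$, so it is late. If step (3) is reached instead, then $y\le d(s,u)\le D_u=y$, so the label of $u$ is exact.

Suppose that $j$ is late and closed. Then $\theta_j<y\le D_u$, so step (2) applies. The node $v$ chosen there satisfies $\theta_v\le\theta_j<y\le d(s,v)$, so it is late. This completes the induction.

The recorded arcs satisfy $d(s,v)=d(s,u)+c_{uv}$ and have positive lengths, so they form an optimal tree. Only early nodes have all their outgoing arcs scanned, and each open node causes $O(n)$ relaxations. Sorting the nodes by $\theta$ and keeping the labels in a Fibonacci heap [13] gives the stated time. ∎

## DESIGN OF THE LISTING STEP

Testing (6) pair by pair would still take $n^2$ operations. We give two ways to avoid this.

The first applies to real lengths. By (3), $(u,v)\in H_s$ if and only if

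$$\lambda_u-d(i,u)<\theta_v-d(i,v)\qquad\text{for all } i\in L. \tag{7}$$

We use two known results.

* For a set $\Gamma$ and $0<\varepsilon<1$, one can construct in time $(|\Gamma|/\varepsilon)^{O(1)}$ a list $\mathcal R$ of subsets of $\Gamma$ with the following property. For every nonempty $Y\subseteq\Gamma$, the average of $(-1)^{|R\cap Y|}$ over $R\in\mathcal R$ has absolute value at most $\varepsilon$ [4].
* An $a\times a^{0.17}$ and an $a^{0.17}\times a$ integer matrix, with entries of polylogarithmically many bits, can be multiplied in $\tilde O(a^2)$ time [9].

**Proposition 5:** There is a constant $\gamma>0$ with the following property. Let $h=\lfloor2^{\gamma\sqrt{\log n}}\rfloor$ and $|L|\le h^6$. Given $\theta$ and $\lambda$, the set $H_s$ can be listed deterministically in $O(n^2/h+h^2|H_s|)$ time.

**Demonstration:** For each $i\in L$, sort the $2n$ numbers appearing on the two sides of (7). In case of ties, place right-hand sides first. Cut each sorted list into $h^9$ consecutive buckets of at most $\lceil2n/h^9\rceil$ numbers.

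Let $\Gamma=L\times\{1,\dots,h^9\}$. Let $a(u)$ consist of the pairs $(i,j)$ for which the left-hand number of $u$ in list $i$ lies in bucket $j$. Let $b(v)$ consist of the pairs $(i,j)$ for which the right-hand number of $v$ in list $i$ lies in a bucket before $j$. Call $(u,v)$ a *disjoint pair* if $a(u)\cap b(v)=\emptyset$.

Every pair of $H_s$ is disjoint. A disjoint pair outside $H_s$ must share a bucket in some list. There are therefore at most $|H_s|+O(n^2/h^3)$ disjoint pairs.

Divide $N$ into $\lceil n/h\rceil$ groups of at most $h$ nodes, and construct $\mathcal R$ with $\varepsilon=1/(3h^2)$. For two groups $U,V$, put

$$E(U,V)=\sum_{R\in\mathcal R}\ \sum_{u\in U,\,v\in V}(-1)^{|R\cap a(u)\cap b(v)|}.$$

The quotient $E(U,V)/|\mathcal R|$ is within $1/3$ of the number of disjoint pairs in $U\times V$, and so determines that number.

Choose $t=O(\log h)$ with $2^t>2|\mathcal R|h^2$. Then $E(U,V)$ is determined by its residue modulo $2^t$. From $(-1)^{|Y|}=\sum_{J\subseteq Y}(-2)^{|J|}$ we obtain

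$$E(U,V)\equiv\sum_{J\subseteq\Gamma,\ |J|<t}(-2)^{|J|}\,r_J\,a_{U,J}\,b_{V,J}\pmod{2^t}. \tag{8}$$

Here $r_J$ counts the $R\in\mathcal R$ containing $J$, $a_{U,J}$ counts the $u\in U$ with $J\subseteq a(u)$, and $b_{V,J}$ counts the $v\in V$ with $J\subseteq b(v)$.

The sum has at most $|\Gamma|^t=2^{O(\log^2h)}$ terms, which is at most $n^{0.1}$ when $\gamma$ is small enough. All the sums (8) thus form one rectangular matrix product. Its factors can be built in $n^{1.1+o(1)}$ time and multiplied in $\tilde O(n^2/h^2)$ time.

Finally, test (6) on every pair of each $U\times V$ that contains a disjoint pair. A test takes constant time because $\hat c$ is stored. There are at most $h^2$ tests per disjoint pair, which gives the bound. ∎

The second procedure applies to integer lengths. It uses the fact that (5) can be evaluated for all origins during preprocessing, although their trees are unknown. It rests on a test for $x+y+z\equiv0$ which is a short sum of products, and whose errors can be located by looking at two of the three arguments at a time.

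**Proposition 6:** Fix $\xi>0$ such that $1/\xi$ is an integer of at least 10. There is $\delta_0>0$ with the following property. For a prime $m\in[n^{1/4},2n^{1/4}]$, one can draw a function $\Phi_m:\mathbb Z_m^3\to\mathbb Z_{\ge0}$ and three sets of *irregular* pairs, of the respective forms $(x,y)$, $(y,z)$ and $(x,z)$, such that:

(a) $\Phi_m$ is a sum of at most $n^{2\xi}$ products $\phi_1(x)\phi_2(y)\phi_3(z)$ of functions with values in $\{0,1\}$;

(b) if none of the three pairs of $(x,y,z)$ is irregular, then $\Phi_m(x,y,z)>0$ exactly when $x+y+z\equiv0\pmod m$;

(c) each fixed pair is irregular with probability at most $2n^{-\delta_0}$.

With high probability, all these objects are tabulated in $O(n)$ time.

**Demonstration:** Put $t=\lceil\xi\log_2n\rceil$, $\beta=2^{-2/\xi}/12$ and $\kappa=\beta^2/2$. We first find $g\in\mathbb Z_m^t$ such that

$$\|eg/m-w\|^2\ge\kappa t\qquad\text{for all } e\not\equiv0\pmod m\text{ and all } w\in\mathbb Z^t. \tag{9}$$

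Take $g$ uniform and fix $e\not\equiv0$. The coordinates of $eg/m$ are independent, and each is within $\beta$ of an integer with probability at most $2\beta+1/m\le3\beta$. At least half of them are this close with probability at most

$$2^t(3\beta)^{t/2}=2^{-t/\xi}\le1/n.$$

So (9) fails with probability at most $m/n$. We check it directly, in $O(mt)$ time, and draw again if it fails.

Now draw independent uniform $\sigma,\sigma'\in\mathbb Z_m^t$. For a vector of residues, let $[\,\cdot\,]$ denote its representative in $(-m/2,m/2)^t$ divided by $m$. Associate with $x,y,z$ the vectors

$$X=[xg+\sigma],\qquad Y=[yg+\sigma'],\qquad Z=[zg-\sigma-\sigma'].$$

Call a pair irregular if the scalar product of its two vectors exceeds $\kappa t/24$ in absolute value.

For fixed $x,y,z$, any two of $X,Y,Z$ are independent and uniform. Their scalar product is a sum of $t$ independent terms of mean zero in $[-1/4,1/4]$. By Hoeffding's inequality, the pair is irregular with probability at most $2\exp(-\kappa^2t/72)$. This proves (c), with $\delta_0=\xi\kappa^2/72$.

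Put $f_w(X)=\|X\|^2-2X\cdot w$. Then

$$\|X+Y+Z-w\|^2=f_w(X)+f_w(Y)+f_w(Z)+\|w\|^2+2(X\cdot Y+Y\cdot Z+X\cdot Z). \tag{10}$$

Define $\Phi_m(x,y,z)$ as the number of $w\in\{-1,0,1\}^t$ for which

$$\lfloor f_w(X)\rfloor+\lfloor f_w(Y)\rfloor+\lfloor f_w(Z)\rfloor+\|w\|^2\le\kappa t/4. \tag{11}$$

Suppose that no pair is irregular. The last term of (10) then has absolute value at most $\kappa t/4$. Note that $X+Y+Z$ differs from $(x+y+z)g/m$ by an integer vector. If $x+y+z\equiv0$, then $w=X+Y+Z$ lies in $\{-1,0,1\}^t$ and satisfies (11). Otherwise, by (9) and (10), the left side of (11) is at least $3\kappa t/4-3>\kappa t/4$ for every $w$. This proves (b).

For each $w$, the function $\lfloor f_w\rfloor$ takes at most $3t$ values. Once $w$ and the first two floors in (11) are specified, (11) is a condition on $z$ alone. Thus $\Phi_m$ is a sum of at most $3^t(3t)^2\le n^{2\xi}$ products as in (a). Tabulation takes $\tilde O(m^3n^{2\xi})=O(n)$ time. ∎

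Let $\mu\in[1/2,1)$ be a constant such that an $n\times n^\mu$ and an $n^\mu\times n$ matrix of zeros and ones can be multiplied over the integers in $n^{1+2\mu+o(1)}$ time. This is the parameter of Zwick's algorithm for unweighted networks [23]. By [2], one may take $\mu=0.528$.

**Proposition 7:** Fix $\eta>0$. Suppose that the entries of $\hat c$ and the numbers (5), for all origins, are given as integers of absolute value at most $n^C$, with $C$ fixed. There are a constant $\delta_1>0$ and a randomized preprocessing, taking $O(n^{2+\mu+\eta})$ time with high probability, after which any $H_s$ can be listed without error. For each $s$, the listing time averaged over this preprocessing is $\tilde O(n^{2-\delta_1}+n^\mu|H_s|)$.

**Demonstration:** Write $\lambda_{su}$ and $\theta_{sv}$ to show the origin. We first replace (6) by equations, as in [21]. Put $\Delta=4(\theta_{sv}-\lambda_{su}-\hat c_{uv})$ and, for $j\ge0$,

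$$\Delta_j=\lfloor4\theta_{sv}/2^j\rfloor-\lfloor4\lambda_{su}/2^j\rfloor-\lfloor4\hat c_{uv}/2^j\rfloor.$$

Then $\Delta/2^j-1<\Delta_j<\Delta/2^j+2$. If $\Delta>0$, some $j=O(\log n)$ satisfies $4\le\Delta/2^j<8$, and hence $\Delta_j\in\{4,\dots,9\}$. Conversely, $\Delta_j\ge4$ implies $\Delta>0$. So $H_s$ is the union of $O(\log n)$ sets of the form

$$\{(u,v):\ x_{su}+y_{uv}+z_{sv}=0\}, \tag{12}$$

where $x,y,z$ are $n\times n$ integer matrices with entries $O(n^C)$. We treat each of these separately.

*Preprocessing.* Choose a constant number $J$ of distinct primes in $[n^{1/4},2n^{1/4}]$ whose product exceeds every $|x_{su}+y_{uv}+z_{sv}|$. Apply Proposition 6 to each, with $\xi$ so small that $2J\xi\le\eta/2$. Let $\Phi$ be the product of the $J$ functions $\Phi_m$. It is nonnegative, it can be evaluated in constant time from the tables, and it is a sum of at most $n^{\eta/2}$ products as in (a).

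Divide $N$ into $O(n^{1-\mu})$ blocks of at most $n^\mu$ nodes. For all $s$, $v$ and blocks $B$, store

$$S(s,v,B)=\sum_{u\in B}\Phi(x_{su},y_{uv},z_{sv}). \tag{13}$$

For one block and one term of $\Phi$, this requires multiplying the matrices $(\phi_1(x_{su}))$ and $(\phi_2(y_{uv}))$ and then multiplying each entry by $\phi_3(z_{sv})$. The total time is

$$n^{\eta/2}\cdot n^{1-\mu}\cdot n^{1+2\mu+o(1)}=n^{2+\mu+\eta/2+o(1)}.$$

For each prime, we also group the entries in every row of $y$, every column of $y$ and every row of $z$ by their residues.

*Listing.* Given $s$, call $(u,v)$ *exceptional* if, for one of the primes, the triple $(x_{su},y_{uv},z_{sv})$ contains an irregular pair. The exceptional pairs are generated, prime by prime, in three ways:

* for each $u$, take the residue groups in row $u$ of $y$ that are irregular with $x_{su}$;
* for each $v$, take the residue groups in column $v$ of $y$ that are irregular with $z_{sv}$;
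* for each $u$, take the residue groups in row $s$ of $z$ that are irregular with $x_{su}$.

Each pair is generated at most $3J$ times, and we remove repetitions by sorting. If there are $I$ exceptional pairs, this takes $\tilde O(n^{5/4}+I)$ time. By (c), the expectation of $I$ is at most $6Jn^{2-\delta_0}$.

Copy the $O(n^{2-\mu})$ sums (13) belonging to $s$. Test each exceptional pair directly against (12), and subtract its term from the corresponding copied sum. By (b) and the choice of the primes, what remains of $S(s,v,B)$ is positive exactly when some nonexceptional pair $(u,v)$ with $u\in B$ satisfies (12). In that case we test all $u\in B$.

Every solution of (12) is found in this way. Each scan of a block takes $O(n^\mu)$ time and finds a pair of $H_s$ that no other scan for this equation finds. The bound follows with $\delta_1=\min\{\delta_0,1/2\}$. ∎

## COMPUTATIONAL BOUNDS

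The bounds obtained so far are expectations for one origin. The following device makes them hold for all origins together.

Fix a perturbation for which shortest paths are unique, and a set $L$ satisfying Proposition 2. Both occur with high probability. Call a *copy* one independent draw of the remaining random data, namely $W$, $W'$ and, when it is used, the structure of Proposition 7. Suppose that, for each $s$, a copy finds an optimal tree in expected time at most $\tau$.

Prepare $\lceil3\log_2n\rceil$ copies. Given $s$, run them in turn, one instruction each, until one finishes. Its tree is optimal by Proposition 4. By Markov's inequality, all copies need more than $2\tau$ steps for a given $s$ with probability at most $n^{-3}$. Hence, with high probability, every one of the $n$ origins is served in $O(\tau\log n)$ time.

A root change makes no random choice and leaves the preprocessed data intact. The current tree enters only through Proposition 1. The bound therefore holds for every change in every sequence of origins, even one chosen in response to earlier answers.

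**Proposition 8:** Let a strongly connected network with real lengths and no negative cycle be given, together with one optimal tree. There is a randomized preprocessing after which every root change is performed correctly, in at most $n-1$ dual simplex pivots. With high probability, the preprocessing takes $n^2\,2^{O(\sqrt{\log n})}$ time, stores $O(n^2)$ numbers, and every root change takes time

$$n^2/2^{\Omega(\sqrt{\log n})}.$$

**Demonstration:** Take $h$ as in Proposition 5, and put $q=h^3$, $p=h^4$ and $K=h^5$. Then $|L|=O(h^5\log n)\le h^6$. Preprocessing takes $\tilde O(h^5n^2)$ time. We retain $c$, $\hat c$, $F$ and $\tilde O(h^5n)$ distances.

For a given origin, one copy evaluates (5) in $O(nh^4)$ time. By Proposition 3, the expectations of $|H_s|$ and $\nu$ are at most $n^2/h^3$ and $5n/h$. By (4) and Propositions 4 and 5, the copy finds the tree in expected time $\tau=O(n^2/h)$. Running the copies together and applying Proposition 1 takes $O(n^2\log n/h)$ time. ∎

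**Proposition 9:** Suppose in addition that the lengths are integers of absolute value at most $n^{C_0}$, with $C_0$ fixed. For every $\eta>0$ there are a constant $\delta>0$ and a randomized preprocessing after which every root change is performed correctly, in at most $n-1$ dual simplex pivots. With high probability, the preprocessing takes $O(n^{2+\mu+\eta})$ time and space, and every root change takes time

$$O(n^{2-\delta}).$$

**Demonstration:** We may assume that $\mu+\eta<1$. Put $\varepsilon=\eta/4$ and

$$q=\lceil n^{\mu+\varepsilon}\rceil,\qquad p=\lceil n^{\mu+2\varepsilon}\rceil,\qquad K=\lceil n^{\mu+3\varepsilon}\rceil.$$

Proposition 2 takes $\tilde O(n^{2+\mu+3\varepsilon})$ time. For each copy, we evaluate (5) for all origins in $O(n^2p)$ time. These numbers and the entries of $\hat c$ are polynomially bounded integers, so Proposition 7 applies; we use it with $\eta/2$ in place of $\eta$. The total preprocessing time is $O(n^{2+\mu+\eta})$.

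By Proposition 3, the expectations of $n^\mu|H_s|$ and $n\nu$ are $O(n^{2-\varepsilon})$. By (4) and $\mu+4\varepsilon<1$, we also have $|F|=\tilde O(n^{2-\varepsilon})$. Propositions 4 and 7 give $\tau=\tilde O(n^{2-\delta_1}+n^{2-\varepsilon})$. After running the copies together and applying Proposition 1, any positive $\delta<\min\{\delta_1,\varepsilon\}$ will do. ∎

With $\mu=0.528$, the preprocessing time is $O(n^{2.53})$. A recent theorem of Uznański, stated and used in [11], says that an $n\times\sqrt n$ by $\sqrt n\times n$ product has exponent 2. It permits $\mu=1/2$, and thus preprocessing in $O(n^{5/2+\eta})$ time.

## CONCLUSION

The $O(n^2)$ bound for a dual simplex root change is the best possible when only the previous tree is remembered. With a modest collection of dual solutions, most arcs can be discarded before the search begins. Almost quadratic preprocessing then saves more than any power of $\log n$ on each change, for real lengths. For polynomially bounded integer lengths, preprocessing well below the known all-pairs bounds saves a power of $n$.

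These bounds depend on $n$ alone and give no gain on sparse networks. The constant $\delta$ is extremely small, both listing procedures use fast matrix multiplication, and we make no claim of practical speed. We leave open whether a power of $n$ can be saved after almost quadratic preprocessing.
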